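# Modulation Estimators that Dominate the James–Stein Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal is observed at $n\ge3$ points in Gaussian white noise of known variance $\sigma^2$. The modulation estimators of Beran and Dümbgen approach the best linear estimator in a convex class, and they share an asymptotic minimax property with the James–Stein estimator. We ask how far this comparison can be strengthened. For every closed convex class of modulators that contains the constants, we construct an estimator that satisfies their risk bound, up to a universal constant, and has smaller risk than the positive-part James–Stein estimator at every signal and every $n\ge3$. The ratio of the two risks can tend to zero. Exact domination has a price, which we determine for classes of dimension $d=o(\log n)$ that contain a sufficiently nonconstant modulator. Over any fixed ball of signals, the smallest maximum excess over the oracle risk is then $(4+o(1))\sigma^2\log(n)/n$. Without domination, $4\sigma^2d/n$ is attainable.

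*AMS 2020 subject classifications.* Primary 62C15; secondary 62C20, 62J07.

*Key words and phrases.* Adaptivity, exponential weights, inadmissibility, oracle inequality, Pinsker bound, positive-part estimator, unbiased risk estimation.

## 1 Introduction

Let $X=[X(t)]_{t\in T}$ be observed on $T=\{1,\dots,n\}$, with independent components $X(t)\sim\mathcal N(\xi(t),\sigma^2)$. The signal $\xi$ is unknown. We assume throughout that $n\ge3$ and that $\sigma^2$ is known. Functions on $T$ are multiplied pointwise, and $\mathrm{ave}(g):=n^{-1}\sum_t g(t)$. An estimator $\hat\xi$ has risk

$$\rho(\hat\xi,\xi):=\mathbb E\,\mathrm{ave}[(\hat\xi-\xi)^2].$$

Put $Y:=\sigma^{-2}\sum_tX(t)^2$. The positive-part version of the James–Stein (1961) estimator is

$$\hat\xi_S:=f_SX,\qquad f_S:=[1-k/Y]^+ .$$

The classical constant is $k=n-2$. Beran and Dümbgen (1998), hereafter BD, use $k=n$. Our theorems hold for each $k\in[n-2,n]$. The risk of $\hat\xi_S$ depends on $\xi$ only through $\mathrm{ave}(\xi^2)$, and

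$$\lim_{n\to\infty}\rho(\hat\xi_S,\xi)=\frac{\sigma^2c}{\sigma^2+c}\qquad\text{if }\mathrm{ave}(\xi^2)=c \tag{1.1}$$

(Casella and Hwang 1982). This limit is Pinsker's (1980) asymptotic minimax bound for the ball $\mathrm{ave}(\xi^2)\le c$.

BD select a modulator $\hat f$ from a class $\mathcal F\subset[0,1]^T$ by minimizing estimated risk. Under an entropy condition, $\hat fX$ also attains the Pinsker bound, and on signals that suit $\mathcal F$ its risk is far below (1.1). Asymptotically, then, modulation loses nothing against $\hat\xi_S$ on any fixed ball. Can an estimator keep the gains of modulation and lose nothing against $\hat\xi_S$ at any signal, for finite $n$?

There is little room for this. An estimator that dominates $\hat\xi_S$ cannot gain more than $O(n^{-2})$ throughout a ball (Lemma 4.2), while a data-driven choice between two estimators typically adds a term of order $n^{-1}$ to the risk.

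Section 2 shows that the room suffices. We first improve $\hat\xi_S$ by an explicit margin of order $n^{-2}$. We then spend that margin on a cautious switch to $\hat fX$. For every closed convex $\mathcal F$ containing the constants, the resulting estimator dominates $\hat\xi_S$ and obeys the risk bound of BD.

Section 3 determines the cost of domination. Suppose that $\mathcal F$ has dimension $o(\log n)$ and that some $f\in\mathcal F$ has $\sum_t[f(t)-\mathrm{ave}(f)]^2$ of larger order than $\log n$. Among estimators that are nowhere worse than $\hat\xi_S$, the smallest maximum excess over the oracle risk on a fixed ball is

$$(4+o(1))\,\sigma^2\,\frac{\log n}{n}. \tag{1.2}$$

We also find the cost when a small violation of domination is tolerated. Section 4 contains the proofs. We do not treat estimated variances or confidence sets, and we do not determine the exact cost for larger classes.

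## 2 Dominating modulation estimators

This section defines the estimators and bounds their risks for general modulator classes. We assume from now on that $\mathcal F=\mathcal F_n$ is a closed convex subset of $[0,1]^T$ containing every constant in $[0,1]$. The risk of $fX$ and its unbiased estimator are

$$R(f,\xi):=\mathrm{ave}[\sigma^2f^2+\xi^2(1-f)^2],\qquad \hat R_C(f):=\mathrm{ave}[\sigma^2f^2+(X^2-\sigma^2)(1-f)^2].$$

Let $\tilde f$ and $\hat f$ be their respective minimizers over $\mathcal F$.

Let $N(x,\mathcal F)$ be the supremum, over probabilities $Q$ on $T$, of the number of $L^2(Q)$-balls of radius $x$ with centers in $\mathcal F$ needed to cover $\mathcal F$. Put $J(\mathcal F):=\int_0^1\sqrt{\log N(x,\mathcal F)}\,dx$. The letter $C$ stands for universal constants. With known variance, Theorem 2.1 of BD gives

$$\rho(\hat fX,\xi)\le R(\tilde f,\xi)+C\,J(\mathcal F)\,\frac{\sigma^2+\sigma\sqrt{\mathrm{ave}(\xi^2)}}{\sqrt n}. \tag{2.1}$$

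The estimated advantage of modulation over James–Stein shrinkage is

$$\Delta:=n\sigma^{-2}[\hat R_C(f_S)-\hat R_C(\hat f)]\ \ge 0 .$$

Our estimators have the form

$$\hat\xi_q:=[\,f_S+q(\hat f-f_S)+b(Y)\,]X, \tag{2.2}$$

where the weight $q\in[0,1]$ depends on $\Delta$ and $Y$, and $b$ is a small scalar correction. To define $b$, put $\nu:=(k-n+2)/2\in[0,1]$, $\omega:=3/\sqrt k$ and $y_i:=ke^{i\omega}$. Then

$$b(y):=\frac{\eta}{y}\Big(\frac yk\Big)^{\nu}s(y),\qquad 
s(y):=\begin{cases}0,&y\le y_{-1},\\ K,&y_{-1}<y\le y_0,\\ -1,&y_0<y\le y_1,\\ 1+(y_1/y)^2,&y_1<y\le y_2,\\ (y_1/y)^2,&y>y_2.\end{cases}$$

The constants $K$ and $\eta$ are universal. We have not tried to give them practical values.

REMARK A. The estimator $\hat\xi_S$ is inadmissible because it is not smooth enough to be generalized Bayes (Brown 1971). Shao and Strawderman (1994) found explicit improvements by modifying it around its kink, and $b$ follows their idea. For improvements on the untruncated estimator, see Kubokawa (1991) and Maruyama and Takemura (2025, 2026). The estimators known to us that dominate $\hat\xi_S$ are orthogonally equivariant. Such estimators cannot improve on the limit (1.1); see Beran (1996).

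REMARK B. The multiple shrinkage estimators of George (1986) and Bhagwat, Strawderman and George (2026) adapt to several targets and dominate $X$. That is a much weaker requirement than dominating $\hat\xi_S$; see Remark D. Oracle inequalities, such as those of Leung and Barron (2006), Dalalyan and Salmon (2012), Ma, Foster and Stine (2015) and Ghosh et al. (2025), contain a positive remainder and do not give exact domination. The idea of keeping the regret against one favored competitor very small appears in sequential prediction (Even-Dar et al. 2008).

REMARK C. Inadmissibility of the benchmark is essential. By strict convexity of the loss, an estimator that is nowhere worse than an admissible estimator coincides with it almost everywhere.

The first theorem concerns $q=0$. It quantifies the inadmissibility of $\hat\xi_S$ uniformly in $n$ and $\xi$.

**THEOREM 2.1** *There are universal constants $K,\eta>0$ and $c_0\in(0,1]$ such that $y\,b(y)^2\le1/(8n)$ for all $y$ and, with $\mu(y):=c_0n^2/(n+y)^3$,*

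$$\rho(\hat\xi_S,\xi)-\rho(\hat\xi_0,\xi)\ \ge\ \frac{2\sigma^2}{n}\,\mathbb E\,\mu(Y)\ \ge\ \frac{2c_0\sigma^2}{n^2\,[2+\mathrm{ave}(\xi^2)/\sigma^2]^3}\qquad\text{for all }\xi\in\mathbf R^T .$$

By Lemma 4.2, the order $n^{-2}$ cannot be improved on any fixed ball. Small as it is, this margin pays for modulation.

**THEOREM 2.2** *There is a universal constant $C_*$ such that the estimator (2.2) with*

$$q:=1\{\Delta\ge C_*J(\mathcal F)(\sqrt n+\sqrt Y)\}$$

*satisfies, for every $n\ge3$ and every $\xi\in\mathbf R^T$,*

$$\rho(\hat\xi_q,\xi)<\rho(\hat\xi_S,\xi)\qquad\text{and}\qquad \rho(\hat\xi_q,\xi)\le R(\tilde f,\xi)+C\,J(\mathcal F)\,\frac{\sigma^2+\sigma\sqrt{\mathrm{ave}(\xi^2)}}{\sqrt n}.$$

Since $\hat\xi_S$ is orthogonally equivariant, the class $\mathcal F$ may act in any fixed orthonormal basis.

EXAMPLE 1 (Monotone shrinkage). Let $\mathcal F_{\rm mon}$ consist of the nonincreasing functions in $[0,1]^T$. Then $J(\mathcal F_{\rm mon})\le C$ by Example 3 of BD. Suppose that $\mathrm{ave}(\xi^2)=c>0$ and that $\xi$ vanishes outside its first $o(n)$ components. Then $R(\tilde f,\xi)\to0$, so (1.1) and Theorem 2.2 give

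$$\rho(\hat\xi_q,\xi)/\rho(\hat\xi_S,\xi)\to0 .$$

The same ratio is below one for all $n\ge3$ and all $\xi$.

## 3 The price of domination

The remainder in Theorem 2.2 is too large to reveal what domination costs. We therefore turn to the dimension $d=d_n$ of the linear span of $\mathcal F$. Lemma 4.1 shows that

$$\rho(\hat fX,\xi)\le R(\tilde f,\xi)+4\sigma^2d/n\qquad\text{for all }\xi. \tag{3.1}$$

For $\epsilon\in[0,1/2]$, let $\mathcal D(\epsilon)$ be the set of all estimators with

$$\rho(\hat\xi,\xi)\le\rho(\hat\xi_S,\xi)+\epsilon\sigma^2/n\qquad\text{for all }\xi\in\mathbf R^T .$$

Put $\ell:=-\log(\epsilon+1/n)$. Exact domination corresponds to $\epsilon=0$ and $\ell=\log n$.

For the upper bound we replace the hard switch by an exponential weight in the manner of Leung and Barron (2006). Define

$$\beta:=4+4\min\{1,\sqrt{d/\ell}\},\qquad m(y):=\epsilon+\mu(y),$$

$$\tau(y):=\frac{96\,d}{\beta-4}+\beta\log\frac{24\,d}{m(y)},\qquad q:=\Big[1+\exp\frac{\tau(Y)-\Delta}{\beta}\Big]^{-1}. \tag{3.2}$$

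**THEOREM 3.1** *With the weight (3.2), for every $n\ge3$ and every $\xi\in\mathbf R^T$,*

$$\rho(\hat\xi_q,\xi)<\rho(\hat\xi_S,\xi)+\epsilon\sigma^2/n$$

*and*

$$\rho(\hat\xi_q,\xi)\le R(\tilde f,\xi)+\frac{\sigma^2}{n}\Big[4\ell+C\Big(\sqrt{d\ell}+d+\log\big(1+\mathrm{ave}(\xi^2)/\sigma^2\big)\Big)\Big].$$

The leading term cannot be reduced unless $\mathcal F$ is very close to the class of constants. To measure this, let

$$V(\mathcal F):=\max_{f\in\mathcal F}\sum_t[f(t)-\mathrm{ave}(f)]^2 .$$

**THEOREM 3.2** *Fix $c,\sigma^2>0$. Suppose that $\epsilon_n\to0$ and $V(\mathcal F_n)/\ell_n\to\infty$. Then*

$$r_n:=\inf_{\hat\xi\in\mathcal D(\epsilon_n)}\ \sup_{\mathrm{ave}(\xi^2)\le c}\big[\rho(\hat\xi,\xi)-R(\tilde f,\xi)\big]\ \ge\ (4-o(1))\,\frac{\sigma^2\ell_n}{n}.$$

The two theorems together give the exact constant.

**COROLLARY 3.3** *If in addition $d_n=o(\ell_n)$, then $r_n=(4+o(1))\,\sigma^2\ell_n/n$.* □

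The case $\epsilon_n=0$ is (1.2). Tolerating a violation of size $\sigma^2n^{-1-\alpha}$, for fixed $\alpha>0$, multiplies this price by $\min\{\alpha,1\}$. So exact domination is asymptotically no more expensive than domination up to $\sigma^2n^{-2}$.

EXAMPLE 2 (Multiple Stein shrinkage). Split $T$ into a fixed number $d\ge2$ of nearly equal blocks, and let $\mathcal F$ consist of the modulators that are constant on each block (Stein 1966). Then $V(\mathcal F)$ is of order $n$. The modulation estimator exceeds the oracle risk by $O(1/n)$. Every estimator that is nowhere worse than $\hat\xi_S$ exceeds it by at least $(4-o(1))\sigma^2\log(n)/n$ somewhere in the ball.

EXAMPLE 3 (Geometric blocks). The following device is that of Cavalier and Tsybakov (2001). Put $\gamma:=1/\log n$, let blocks begin at $t_1=1$ and $t_{i+1}=\lceil(1+\gamma)t_i\rceil$, and let $\mathcal F$ be the corresponding blockwise constant class. Then $d\le1+2\log^2n$.

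Given $f\in\mathcal F_{\rm mon}$, replace it on each block by its first value. This does not increase the bias. It multiplies $\mathrm{ave}(f^2)$ by at most $1+\gamma$, because this is true for the functions $1\{t\le j\}$ and $f^2$ is a nonnegative combination of them. Theorem 3.1 with $\epsilon=0$ therefore gives an estimator that dominates $\hat\xi_S$ and satisfies

$$\rho(\hat\xi_q,\xi)\le(1+\gamma)\min_{f\in\mathcal F_{\rm mon}}R(f,\xi)+O(\log^2(n)/n)$$

uniformly on each ball.

Now consider an ellipsoid $\mathrm{ave}(a\xi^2)\le c$ with fixed $c$ and nondecreasing $a=a_n\ge1$. Its linear minimax modulator lies in $\mathcal F_{\rm mon}$. By Pinsker's theorem (BD, Section 2), this one estimator is asymptotically minimax on every such ellipsoid whose linear minimax risk is of larger order than $\log^2(n)/n$.

REMARK D. The logarithm in (1.2) is due to the benchmark $\hat\xi_S$. Take $k=n-2$, $\beta=8$ and $m(y)=(n-2)^2/(n^2+y)$ in (3.2). Then $\hat\xi_q$ dominates $X$, and its excess over the oracle risk is $O(d/n)$ on every fixed ball.

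## 4 Proofs

### 4.1 Auxiliary results

By rescaling, we take $\sigma=1$. Write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the unnormalized Euclidean norm and inner product. Put $Z:=X-\xi$ and $J:=J(\mathcal F)$, and abbreviate $\rho(\hat\xi,\xi)$ to $\rho(\hat\xi)$. We use three known results.

(i) (Stein 1981.) If $g:\mathbf R^T\to\mathbf R^T$ is Lipschitz, then $n\rho(X-g(X))=\mathbb E[n+|g|^2-2\,\mathrm{div}\,g]$.

(ii) (Bobkov and Götze 1999.) If $\Phi_1,\Phi_2\ge0$ are measurable and $\Phi_1(z)\le\Phi_2(z')+|z-z'|^2/2$ for all $z,z'$, then $\mathbb E\exp\Phi_1(Z)\le\exp\mathbb E\,\Phi_2(Z)$.

(iii) (BD, Lemma 6.4.) With $\mathcal G:=\{f_1f_2:f_1,f_2\in\mathcal F\}$,

$$\mathbb E\sup_{g\in\mathcal G}|\langle g,Z^2-1\rangle|\le CJ\sqrt n,\qquad \mathbb E\sup_{g\in\mathcal G}|\langle g,\xi Z\rangle|\le CJ|\xi| .$$

It is convenient to work with $h=1-f$. Put

$$\mathcal H:=1-\mathcal F,\qquad S(h):=|hX|^2-2\sum_t h(t),$$

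$$\hat h:=1-\hat f,\qquad h_S:=\min\{1,k/Y\},\qquad u:=\hat h-h_S,\qquad A:=|uX|^2 .$$

Then $n\hat R_C(1-h)=n+S(h)$ and $\Delta=S(h_S)-S(\hat h)$. Unbiasedness gives

$$\mathbb E[n+S(\hat h)]\le nR(\tilde f,\xi). \tag{4.1}$$

**LEMMA 4.1** *We have $A\le\Delta\le2n$. The map $x\mapsto\hat h(x)x$ is 1-Lipschitz, and $\mathrm{div}(\hat hx)\ge\sum_t\hat h(t)-2d$ almost everywhere.*

With (i) and (4.1), this lemma proves (3.1).

*Proof.* Convexity of $\mathcal H$ gives

$$\langle\hat hX^2-1,\,h-\hat h\rangle\ge0\qquad\text{for all }h\in\mathcal H. \tag{4.2}$$

Now $S(h)-S(\hat h)$ equals twice the left side plus $|(h-\hat h)X|^2$. Taking $h=h_S$ shows $\Delta\ge A$. Also $S(h_S)\le0$ and $S(\hat h)\ge-2n$, so $\Delta\le2n$.

Let $h$ and $h'$ be minimizers for the data $x$ and $x'$. Adding the two instances of (4.2) gives $\langle hx^2-h'x'^2,h-h'\rangle\le0$. This rearranges to

$$|hx-h'x'|^2\le\sum_t hh'(x-x')^2\le|x-x'|^2 .$$

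At almost every $x$, the Jacobian of $\hat hx$ is $\mathrm{diag}(\hat h)+B$ with $B=\mathrm{diag}(x)\,\partial\hat h/\partial x$. The matrix $B$ has operator norm at most 2. Its rank is at most $d$, because $\hat h$ stays in the span of $\mathcal F$. Hence $|\mathrm{tr}\,B|\le2d$. □

By (i), and since $-2\le\langle x,\nabla h_S\rangle\le0$,

$$n\rho(\hat\xi_S)\le\mathbb E[n+S(h_S)]+4\le n+4. \tag{4.3}$$

The next lemma is a quantitative form of Blyth's (1951) method. Fix $v>0$, and let $p$ be the probability density on $[1+v,1+2v]$ proportional to $\sin^2(\pi(w-1-v)/v)$. Its Fisher information is finite. Under $\mathbb P_0$, let $w$ have density $p$ and, given $w$, let $\xi\sim\mathcal N(0,(w-1)I)$.

**LEMMA 4.2** *There is a constant $C_v$ such that $\mathbb E_0[\rho(\hat\xi_S)-\rho(\hat\xi)]\le C_v/n^2$ for every estimator $\hat\xi$. If $\hat\xi\in\mathcal D(\epsilon)$, then*

$$\mathbb E_0|\hat\xi-\hat\xi_S|^2\le2\epsilon+4C_v/n .$$

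For $v=c/4$ we have $\mathbb P_0\{\mathrm{ave}(\xi^2)\le c\}\to1$. So an estimator in $\mathcal D(0)$ cannot gain more than $O(n^{-2})$ throughout that ball.

*Proof.* The Bayes estimator is $\xi^*=(1-\mathbb E_0[1/w\mid Y])X$. The derivative in $w$ of $p(w)w^{1-n/2}e^{-Y/(2w)}$ integrates to zero, so

$$Y\,\mathbb E_0[1/w\mid Y]=n-2-2\,\mathbb E_0[\,wp'(w)/p(w)\mid Y\,].$$

The multiplier of $\xi^*$ is nonnegative. It is therefore at least as close to $f_S$ as to $1-k/Y$, and

$$|\hat\xi_S-\xi^*|^2\le\frac{8+8\,\mathbb E_0[(wp'/p)^2\mid Y]}{Y}.$$

Since $\mathbb E_0[1/Y\mid w]=1/((n-2)w)$, it follows that $\mathbb E_0|\hat\xi_S-\xi^*|^2\le C_v/n$. Both assertions now follow from

$$n\,\mathbb E_0\,\rho(\hat\xi)=n\,\mathbb E_0\,\rho(\xi^*)+\mathbb E_0|\hat\xi-\xi^*|^2. \qquad\square$$

### 4.2 Proofs for Section 2

**Proof of Theorem 2.1.** Let $N$ be Poisson with mean $|\xi|^2/2$. Given $N=j$, let $Y$ be $\chi^2_{n+2j}$; this represents the law of $Y$. For bounded $\varphi$, differentiate the expectation of $\varphi(Y)$ under the mean $\lambda\xi$ at $\lambda=1$, once in each representation. This gives $\mathbb E[\varphi(Y)\langle X,\xi\rangle]=\mathbb E[2N\varphi(Y)]$. Hence, for bounded $g(y)/y$,

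$$n\rho\big(g(Y)X/Y\big)=\mathbb E\big[(g(Y)-2N)^2/Y\big]+\text{a term free of }g .$$

For $\hat\xi_S$ we have $g(y)=(y-k)^+$. The correction adds $\eta\psi$ to $g$, where $\psi(y):=(y/k)^\nu s(y)$.

Let $p_j$, $P_j$ and $E_j$ denote density, probability and expectation under $\chi^2_{n-2+2j}$. The $\chi^2_{n+2j}$ density divided by $y$ equals $p_j/(n-2+2j)$. Thus

$$n[\rho(\hat\xi_S)-\rho(\hat\xi_0)]=\mathbb E\,\frac{2\eta\,G_N-\eta^2E_N\psi^2}{n-2+2N},\qquad G_j:=E_j\big[\psi(Y)\{2j-(Y-k)^+\}\big]. \tag{4.4}$$

We bound $G_j$ from below. The function $\phi_j(y):=y(y/k)^\nu p_j(y)$ is proportional to $y^{k/2+j}e^{-y/2}$. Therefore

$$2\phi_j'(y)=(y/k)^\nu p_j(y)\{2j-(y-k)\}.$$

Integration by parts over $y>k$ yields

$$G_j=2jK\int_{y_{-1}}^{y_0}\phi_j(y)\frac{dy}{y}+2\phi_j(y_0)-6\phi_j(y_1)+2\phi_j(y_2)+4I_j,$$

where $I_j:=E_j[(Y/k)^\nu(y_1/Y)^2;\,Y>y_1]$.

With $\theta:=j\omega$,

$$\phi_j(ke^{x\omega})=\phi_j(k)e^{\theta x}r(x),\qquad r(x):=\exp\{-\tfrac k2(e^{x\omega}-1-x\omega)\}.$$

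Since $k\omega^2=9$ and $\omega\le3$, we have $r(1)\le e^{-9/4}<1/9$. Also $r_0\le r\le1$ on $[-1,2]$ for a universal $r_0>0$. Consequently

$$G_j\ge\phi_j(k)\Big[2Kr_0\theta e^{-\theta}+2-\tfrac23e^\theta+2r_0e^{2\theta}\Big]+4I_j .$$

Take $K:=r_0^{-3}$. The quantity $\frac23e^\theta$ is at most 2 when $e^\theta\le3$. It is at most $r_0e^{2\theta}$ when $e^\theta\ge1/r_0$. In the remaining range it is at most $2Kr_0\theta e^{-\theta}$. Hence, for all $j\ge0$,

$$G_j\ge r_0\,\phi_j(k)e^{2\theta}+4I_j. \tag{4.5}$$

The same change of variables gives $P_j\{y_{-1}<Y\le y_2\}\le C\phi_j(k)e^{2\theta}$. Moreover $|\psi|\le C$ everywhere, and $E_j[\psi(Y);Y>y_2]\le I_j$. So (4.5) implies

$$E_j\psi^2\le CG_j,\qquad E_j[(k/Y)^2;\,Y>k]\le CG_j .$$

Next, $P_j\{Y>k\}\ge\mathbb P\{\chi^2_{n-2}>n\}\ge c_1$ for a universal $c_1>0$. By Markov's inequality, $P_j\{Y>2(n+2j)/c_1\}\le c_1/2$. As $k\ge n/3$, we obtain

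$$G_j\ge C^{-1}n^2/(n+2j)^2 .$$

Choose $\eta$ so small that $\eta E_j\psi^2\le G_j$ for all $j$. Since $\psi$ is bounded and vanishes below $e^{-3}n/3$, we may also require $yb(y)^2=\eta^2\psi(y)^2/y\le1/(8n)$. Then (4.4) is at least $C^{-1}\mathbb E[n^2/(n+2N)^3]$.

Finally, $\mathbb E[(n+Y)^{-3}\mid N=j]\le C(n+2j)^{-3}$. This follows from the third inverse moment of $\chi^2_{n+2j}$ when $n+2j\ge12$, and is immediate otherwise. The first inequality of the theorem follows. The second is Jensen's inequality. □

Theorem 2.1 lets us remove $b$ from the remaining arguments. Put $\delta_q:=(1-h_S-qu)X$, so that $\hat\xi_q=\delta_q+bX$. Then

$$|\hat\xi_q-\xi|^2=|\delta_q-\xi|^2+|\hat\xi_0-\xi|^2-|\hat\xi_S-\xi|^2-2q\langle uX,bX\rangle .$$

Because $A\le2n$ and $Yb^2\le1/(8n)$, the last term is at most $q$ in absolute value. Hence, for any weight $q$,

$$n\rho(\hat\xi_q)\le n\rho(\delta_q)+\mathbb E\,q-2\,\mathbb E\,\mu(Y). \tag{4.6}$$

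**Proof of Theorem 2.2.** Put $W:=XZ-1$. For every $h$,

$$|(1-h)X-\xi|^2=|Z|^2+S(h)-2\langle h,W\rangle .$$

We control the last term through an offset supremum, as in Liang, Rakhlin and Sridharan (2015):

$$M:=\sup_{g\in\mathcal F-\mathcal F}\Big(2\langle g,W\rangle-\tfrac12|gX|^2\Big).$$

The set $\mathcal F-\mathcal F$ is symmetric and contains $u$. So $2|\langle u,W\rangle|\le M+\Delta/2$. Write $\tau:=C_*J(\sqrt n+|X|)$. Since $q=1\{\Delta\ge\tau\}$,

$$|\delta_q-\xi|^2-|\hat\xi_S-\xi|^2+q=q(1-\Delta-2\langle u,W\rangle)\le(M+1-\tau/2)^+, \tag{4.7}$$

$$|\delta_q-\xi|^2-|\hat fX-\xi|^2=(1-q)(\Delta+2\langle u,W\rangle)\le3\tau/2+M. \tag{4.8}$$

We claim that, for a universal $C_1$,

$$\mathbb E\,e^{M/37}\le\exp\{C_1J(\sqrt n+|\xi|)/37\}. \tag{4.9}$$

Regard $W$ and $M$ as functions of the noise $z$, and write $z=z'+\zeta$. In each coordinate, $W(z)-W(z')=\zeta(\xi+2z')+\zeta^2$ and $(\xi+z)^2\ge(\xi+z')^2/2-\zeta^2$. For $|g|\le1$ it follows that

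$$2gW(z)-\tfrac12g^2(\xi+z)^2\le2gW(z')+g^2\Big[\frac{(\xi+2z')^2}{16}-\frac{(\xi+z')^2}{4}\Big]+\frac{37}{2}\zeta^2 .$$

The bracket equals $-(3\xi^2+4\xi z')/16$, which is at most $-\xi z'/4$. Thus $M(z)\le M'(z')+\frac{37}2|z-z'|^2$, where

$$M'(z'):=\sup_{g\in\mathcal F-\mathcal F}\Big(2\langle g,W(z')\rangle-\tfrac14\langle g^2,\xi z'\rangle\Big).$$

Both $g=f_1-f_2$ and $g^2=f_1^2-2f_1f_2+f_2^2$ are fixed linear combinations of elements of $\mathcal G$. So (iii) gives $\mathbb E\,M'(Z)\le C_1J(\sqrt n+|\xi|)$, and (ii) gives (4.9).

The class $\mathcal F$ contains 0 and 1, so $J\ge\frac12\sqrt{\log2}$. By Jensen's inequality and (4.9), the right side of (4.8) has expectation at most $CJ(\sqrt n+|\xi|)$, once $C_*$ is fixed. With (4.6) and (2.1), this proves the second assertion.

For domination we may assume $C_*J\sqrt n\le2n$. Otherwise $q\equiv0$ by Lemma 4.1, and Theorem 2.1 applies. Then $\lambda:=C_*J/74\le\sqrt n$. Bounding $|X|$ below by its component in the direction of $\xi$ gives

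$$\mathbb E\,e^{-\tau/74}\le\exp\{-\lambda\sqrt n-\lambda|\xi|+\lambda^2/2\}\le\exp\{-\lambda(\sqrt n+|\xi|)/2\}.$$

Using $x^+\le74e^{x/74}$, the Cauchy–Schwarz inequality and (4.9), we get

$$\mathbb E(M+1-\tau/2)^+\le76\exp\Big\{\Big(\frac{C_1}{74}-\frac{C_*}{296}\Big)J(\sqrt n+|\xi|)\Big\}.$$

On the other hand, $\mathbb E\,\mu(Y)\ge c_0/[8(\sqrt n+|\xi|)^6]$. For a large enough universal $C_*$, the last display is therefore at most $\mathbb E\,\mu(Y)$. By (4.6) and (4.7), $n\rho(\hat\xi_q)\le n\rho(\hat\xi_S)-\mathbb E\,\mu(Y)$. □

### 4.3 Proofs for Section 3

**Proof of Theorem 3.1.** At first let $\beta\in(4,8]$ be arbitrary. Let $m$ be any smooth function with $0<m\le1$ and $|m'(y)/m(y)|\le3/(n+y)$. Then $\tau\ge0$ and $|\tau'(y)|\le3\beta/(n+y)$.

The minimizer $\hat h$ is unique when $x$ has no zero component, and the gradient of $\min_hS(h)$ is then $2\hat h^2x$. Hence, almost everywhere,

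$$\nabla\Delta=-2(\hat h+h_S)ux+\chi x,\qquad \chi:=4k(n-k)Y^{-2}1\{Y>k\},$$

$$\nabla q=\beta^{-1}q(1-q)\,[\nabla\Delta-2\tau'(Y)x].$$

These gradients are bounded. The map $ux$ is bounded and Lipschitz. So (i) applies to $\delta_q$.

From $A\le2n$ and $n\le3k$ we get $2\chi\sqrt{AY}\le40$ and $4|\tau'(Y)|\sqrt{AY}\le9\beta$. Since $\hat h+h_S\le2$,

$$-2\langle ux,\nabla q\rangle\le\beta^{-1}q(1-q)(8A+9\beta+40)\le(8/\beta)\,q(1-q)A+19q .$$

Lemma 4.1 and $\langle x,\nabla h_S\rangle\le0$ give $\mathrm{div}(ux)\ge\sum_tu(t)-2d$. Also

$$2\langle h_Sx,ux\rangle-2\sum_tu(t)=-\Delta-A .$$

Let $D$ be the unbiased risk estimate (i) of $\delta_q$, minus that of $\hat\xi_S$, plus $q$. With $\kappa:=8/\beta-1\in[0,1)$,

$$\begin{aligned}D&=q^2A+2q\langle h_Sx,ux\rangle-2q\,\mathrm{div}(ux)-2\langle ux,\nabla q\rangle+q\\ &\le-q\Delta+\kappa\,q(1-q)A+(4d+20)q\\ &\le-q\Delta\,[1-\kappa(1-q)]+24dq .\end{aligned} \tag{4.10}$$

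The last step uses $A\le\Delta$. It is this consequence of convexity that admits every $\beta>4$.

We draw two conclusions from (4.10). First, $1-\kappa\ge(\beta-4)/4$, so $D\le0$ unless $\Delta\le96d/(\beta-4)$. In that case

$$D\le24dq\le24d\,e^{(\Delta-\tau(Y))/\beta}\le m(Y).$$

By (4.6),

$$n\rho(\hat\xi_q)\le n\rho(\hat\xi_S)+\mathbb E[m(Y)-2\mu(Y)]. \tag{4.11}$$

Second, $1-q\le e^{-(\Delta-\tau)/\beta}$, so

$$D+\Delta\le(1-q^2)\Delta+24d\le\tau+2(1-q)(\Delta-\tau)^++24d\le\tau+6+24d .$$

Combine this with (4.6), (4.3), (4.1) and $S(h_S)=S(\hat h)+\Delta$ to obtain

$$n\rho(\hat\xi_q)\le nR(\tilde f,\xi)+\mathbb E\,\tau(Y)+24d+10. \tag{4.12}$$

Now take $m=\epsilon+\mu$, which meets the conditions above. The first assertion follows from (4.11). Since $m(y)\ge c_0e^{-\ell}(1+y/n)^{-3}$, Jensen's inequality gives

$$\mathbb E\,\tau(Y)\le\beta\ell+\frac{96d}{\beta-4}+C\big[d+\log(1+\mathrm{ave}(\xi^2))\big].$$

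For the stated $\beta$, the first two terms add up to at most $4\ell+28\sqrt{d\ell}+24d$. The second assertion follows from (4.12). □

For Remark D, recall that $n\rho(\hat\xi_S)\le n-(n-2)^2\,\mathbb E[1/Y]$ when $k=n-2$ (James and Stein 1961; Baranchik 1964). The function $m$ in that remark satisfies $m(y)\le(n-2)^2/y$ and $\mathbb E\log(1/m(Y))\le C+\log(1+\mathrm{ave}(\xi^2)/n)$. Its two claims follow from (4.11) and (4.12).

**Proof of Theorem 3.2.** Lemma 4.2 forces every $\hat\xi\in\mathcal D(\epsilon_n)$ to stay close to $\hat\xi_S$ under $\mathbb P_0$. We transfer this to a prior under which $\hat\xi_S$ is suboptimal, by a change of measure of the kind used by Brown and Low (1996). Note that $\ell=\ell_n\to\infty$ and $\ell\le\log n$. All error terms below are uniform over $\hat\xi\in\mathcal D(\epsilon_n)$.

Fix $\gamma\in(0,1)$ and $v\in(0,c/4]$. Let $f_0\in\mathcal F$ attain $V=V(\mathcal F)$, and put $g:=f_0-\mathrm{ave}(f_0)$. Define $\lambda>0$ by $\lambda^2V=4\gamma\ell$, so that $\lambda\to0$. For $w\in[1+v,1+2v]$ put

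$$h_w:=(1-\lambda g)/w .$$

For large $n$, the function $1-h_w$ is a convex combination of $f_0$ and a constant in $[0,1]$, and so belongs to $\mathcal F$. Also $0<1/h_w-1\le3v$.

Under $\mathbb P_1$, let $w$ have density $p$. Given $w$, let the $\xi(t)$ be independent $\mathcal N(0,1/h_w(t)-1)$. Then $X=G/\sqrt{h_w}$, with $G$ standard normal and independent of $w$. Given $w$, the Bayes estimator is $(1-h_w)X$, and its Bayes risk is the mean of $R(1-h_w,\xi)$. Since $R(\tilde f,\xi)\le R(1-h_w,\xi)$,

$$n\,\mathbb E_1\big[\rho(\hat\xi,\xi)-R(\tilde f,\xi)\big]\ \ge\ \mathbb E_1|\hat\xi-(1-h_w)X|^2. \tag{4.13}$$

Under $\mathbb P_1$, the log-likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ for the pair $(w,X)$ equals

$$\Lambda=\frac12\sum_t\Big[\log(1-\lambda g)+\frac{\lambda g\,G^2}{1-\lambda g}\Big].$$

Its mean is $(1+o(1))\lambda^2V/4=(1+o(1))\gamma\ell$, and its variance is $O(\ell)$. Take $\gamma'\in(\gamma,1)$. Lemma 4.2 and Markov's inequality give

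$$\mathbb P_1\{|\hat\xi-\hat\xi_S|>1\}\le\mathbb P_1\{\Lambda>\gamma'\ell\}+e^{\gamma'\ell}(2+4C_v)e^{-\ell}\to0. \tag{4.14}$$

Because $\hat\xi_S$ is a scalar multiple of $X$,

$$|\hat\xi_S-(1-h_w)X|^2\ge\frac{\lambda^2}{w^2}\Big(|gX|^2-\frac{\langle gX,X\rangle^2}{Y}\Big).$$

Under $\mathbb P_1$ we have $|gX|^2=wV(1+o_p(1))$, since $|g|\le1$ and $V\to\infty$. As $\sum_tg(t)=0$, the variable $\langle gX,X\rangle$ has conditional mean $O(\lambda V)$ and conditional variance $O(V)$ given $w$. So the subtracted term is $O_p(V\ell/n)=o_p(V)$. Hence

$$|\hat\xi_S-(1-h_w)X|^2\ge(1-o_p(1))\,\frac{4\gamma\ell}{1+2v}.$$

By (4.14) and the triangle inequality, the same bound holds with $\hat\xi$ in place of $\hat\xi_S$. The right side of (4.13) is therefore at least $(1-o(1))\,4\gamma\ell/(1+2v)$.

The prior variances are at most $3c/4$, so $\mathbb P_1\{\mathrm{ave}(\xi^2)>c\}$ is exponentially small in $n$. By (4.3), $n\rho(\hat\xi,\xi)\le n+5$ for all $\xi$. Signals outside the ball thus contribute at most $o(1)$ to the left side of (4.13). It follows that

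$$\liminf_{n\to\infty}\frac{n\,r_n}{\ell_n}\ge\frac{4\gamma}{1+2v}.$$

Let $\gamma\uparrow1$ and $v\downarrow0$. □
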